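# Exponential Lower Bounds for Policy Gradient Methods with Learned Stochasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods explore by injecting noise, whose level can be scheduled or learned. Montenegro et al. (2025) showed that a schedule (`PES`) finds an $\varepsilon$-optimal deterministic policy with $\widetilde O(\varepsilon^{-5})$ trajectories under smoothness and gradient domination. They left open whether learning the level by gradient ascent (`SL-PG`) works under the same assumptions. We answer negatively, in the worst case over smooth problems that are gradient dominated on a convex set containing the initial superlevel set. Fix the initial noise level and the regularity constant of its parameterization. With Gaussian noise, the standard estimators and at least four parameters, unprojected `SL-PG` needs $\exp(\Omega(\varepsilon^{-1/2}))$ trajectories, however its scalar step sizes and batch sizes are adapted to the past. A schedule needs $O(\varepsilon^{-5})$ on the same class. Under a step-size condition met by the published tuning, we prove two more results that need only two parameters. First, a bound of $\exp(\Omega(\varepsilon^{-1/4}))$ holds for every scale-invariant white noise with a density. Second, Gaussian `SL-PG` can be polynomial only if its initial noise level is already $O(\varepsilon\log^{3/2}(1/\varepsilon))$, which is tight up to the logarithm.

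## 1. Introduction

In continuous *reinforcement learning* (RL), *policy gradient* (PG) methods often train a stochastic controller and deploy a deterministic one. The training noise is added to the actions in *action-based* (AB) exploration, as in GPOMDP (Baxter & Bartlett, 2001), or to the parameters in *parameter-based* (PB) exploration, as in PGPE (Sehnke et al., 2010). Its level $\sigma$ is called the *stochasticity*.

Montenegro et al. (2024) proved that a static $\sigma$ of order $\varepsilon$ yields an $\varepsilon$-optimal deterministic policy after $\widetilde O(\varepsilon^{-5})$ trajectories, provided the deterministic objective is smooth and gradient dominated. Montenegro et al. (2025) then studied two ways of starting from a large $\sigma$. The first, `PES`, lowers $\sigma$ along a schedule and attains the same rate. The second, `SL-PG`, is the usual practice of training $\sigma$ together with the other parameters. Its guarantee assumes gradient domination *jointly* in the policy and stochasticity parameters, and reaches a deterministic policy only under a further hypothesis. Weakening these assumptions and understanding the dynamics of $\sigma$ were left open.

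One might expect the extra assumptions to be removable. Smoothing cannot increase the best attainable return, so in PB exploration the joint objective is maximized at $\sigma=0$. This suggests the question: *Does gradient ascent on the stochasticity succeed on the problems where a schedule does?* We show that it can be exponentially slower.

**Original Contribution.** We consider smooth objectives in dimension $d$ that are gradient dominated on a convex set containing the initial superlevel set. A schedule needs $O(\varepsilon^{-5})$ trajectories on this class (Section 2). The hard instances (Section 3) depend on $\varepsilon$, but their smoothness and domination constants do not. The regularity constant of the parameterization of $\sigma$ is fixed throughout.

- In Section 4, we take Gaussian noise, $d\ge4$ and a fixed initial stochasticity. We prove that unprojected `SL-PG` with the PGPE or GPOMDP estimator needs $\exp(\Omega(\varepsilon^{-1/2}))$ trajectories. The scalar step sizes and the batch sizes may depend arbitrarily on the past.
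- In Section 5, we take any scale-invariant white noise with a density, $d\ge2$ and a fixed initial stochasticity. We prove a bound of $\exp(\Omega(\varepsilon^{-1/4}))$, which improves to $\exp(\Omega(\varepsilon^{-1}))$ for Gaussian noise. Here the step sizes $\delta_k$ and batch sizes $N_k$ must satisfy $\delta_k\le c/\varepsilon$ and $\sum_k\delta_k^2/N_k\le c/\varepsilon^2$ for a small constant $c$.
- In Section 6, we take Gaussian noise, $d\ge2$, $\sum_k\delta_k^2/N_k\le c\varepsilon^2$ and a polynomially bounded $\sum_k\delta_k$. We prove that the initial stochasticity must be $O(\varepsilon\log^{3/2}(1/\varepsilon))$. Confining $\sigma$ to order $\varepsilon$ suffices.

Section 7 reviews related work. All proofs are in the appendix.

## 2. Policy Gradients with Learned Stochasticity

**Notation.** Norms are Euclidean or spectral. We write $\mathbb E_k$ and $\mathrm{Var}_k$ for the mean and total variance given everything known before the $k$-th batch is drawn. The positive constants $c,C$ may change from line to line. They depend only on the dimension, the noise law, and the constants $L_f,V$ introduced below.

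**White Noise Exploration.** A *white noise* is a law $\Phi$ on $\mathbb R^d$ with a density, mean zero, and $\mathbb E\|z\|^2\le d$ for $z\sim\Phi$. The perturbation at level $\sigma$ is $\sigma z$, as in Assumption 5.3 of Montenegro et al. (2025). *Gaussian noise* means $\Phi=\mathcal N(0,I_d)$. For a function $g$, let
$$U_g(\theta,\sigma):=\mathbb E\,g(\theta+\sigma z).$$

**Environments.** Let $J:\mathbb R^d\to\mathbb R$ be smooth, with
$$|J|\le\tfrac12,\qquad\|\nabla J\|\le1,\qquad\|\nabla^2J\|\le1.\tag{1}$$
We realize $J$ through one of two undiscounted Markov decision processes.

- The *direct* MDP has one state, horizon one, policy $\mu_\theta=\theta$, and reward $J(\mathbf a)$. Its reward bound is $R_{\max}=\sup|J|$.
- The *coin* MDP has horizon two. In the initial state, $\mu_\theta=\theta$, the reward is zero, and action $\mathbf a$ leads to state $s_\pm$ with probability $(1\pm J(\mathbf a))/2$. In $s_\pm$, we have $\mu_\theta=0$ and every action earns $\pm1$. Here $R_{\max}=1$.

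In both cases the deterministic objective is $J$, and the AB and PB objectives equal $U:=U_J$. By (1), the rewards, the policy, and the log-probabilities of the possible transitions are Lipschitz and smooth with absolute constants.

**Gradient Domination.** Let $\mathrm{gap}(\theta):=\max_{\mathbb R^d}J-J(\theta)$.

**Definition 2.1** (Instance Class). *For $\alpha\ge1$, a triple $(J,\Theta,\theta_0)$ belongs to $\mathcal C(\alpha)$ if $J$ satisfies (1) and attains its maximum, $\Theta$ is closed and convex, and:*

*(i) $\mathrm{gap}(\theta)\le\alpha\|\nabla J(\theta)\|$ for every $\theta\in\Theta$;*

*(ii) $\Theta$ contains every $\theta$ with $\mathrm{gap}(\theta)\le16\,\mathrm{gap}(\theta_0)$.*

Condition (i) is Assumption 4.2 of Montenegro et al. (2025) with $\beta_{\mathrm D}=0$. Taking $\Theta=\mathbb R^d$ would force $J$ to be constant (Masiha et al., 2026, Theorem 2.1). Condition (ii) ensures that a method started at $\theta_0$ can leave $\Theta$ only by getting much worse.

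**The `SL-PG` Algorithm.** Let $\sigma=f(\xi)$, $v=(\theta,\xi)$ and $\widetilde J(v):=U(\theta,f(\xi))$. Starting from $v_0$ with $\sigma_0=f(\xi_0)\in(0,1]$, `SL-PG` iterates
$$v_{k+1}=v_k+\delta_k\widehat\nabla\widetilde J(v_k),$$
where $\delta_k\ge0$ and the estimate uses $N_k\ge1$ fresh trajectories. The next assumption is in force throughout.

**Assumption 2.2** (Mapping Regularity). *The map $f:\mathbb R\to(0,\infty)$ is $C^1$. On every interval where $f\le2$, both $f$ and $f'$ are $L_f$-Lipschitz, with $L_f\ge1$.*

This covers the bounded mappings analyzed by Montenegro et al. (2025), as well as $f(\xi)=e^\xi$.

**Assumption 2.3** (Estimator). *The estimator is conditionally unbiased. When $\sigma_k\le2$, its conditional variance is at most $VR_{\max}^2/(N_k\sigma_k^2)$, with $V\ge1$.*

PGPE and GPOMDP satisfy this whenever $\Phi$ has finite Fisher information for location and scale.

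**Scheduled Stochasticity.** For comparison, we check that the known $\varepsilon^{-5}$ rate holds on $\mathcal C(\alpha)$, accounting for possible exits from $\Theta$. Let $\bar\sigma:=\varepsilon/(\alpha\sqrt{2048d})$.

**Proposition 2.4** (Polynomial Baselines). *Consider an instance in $\mathcal C(\alpha)$ under Assumption 2.3, and let $\varepsilon\le\min\{1,\mathrm{gap}(\theta_0)\}$. With $N_k=1$ and step size $d\bar\sigma^4/(4V)$, each of the following methods has a last iterate of gap at most $\varepsilon$, with probability at least $3/4$, after $O(\alpha^6dV\varepsilon^{-5})$ trajectories:*

*(i) `PES`, which updates only $\theta$ and uses stochasticity $\sigma_0/(p+1)$ in phase $p$, for any $\sigma_0\in[\bar\sigma,1]$ and suitable phase lengths;*

*(ii) `SL-PG` with a mapping whose range lies in $[\bar\sigma/2,\bar\sigma]$.*

## 3. The Hard Instance

In this section, we build a gradient dominated objective whose averages along one coordinate all vanish. Exploration at a scale above its period then erases it almost completely.

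Let $m\in\{1,3\}$ with $m<d$. For $x\in\mathbb R^d$, let $y$ denote the first $m$ coordinates and $w$ the next one. We call them *slow* and *fast*, respectively. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$. Define
$$p(y):=1-\frac{\|y\|^2+y_1}{60},\qquad q(y):=\frac{y_1-\|y\|^2}{60},$$
$$\rho(y,w):=\chi(y)\big(p(y)\cos w+q(y)\cos2w\big).$$
For $\|y\|\le1$, the ridge $w=0$ has height $1-\|y\|^2/30$ and the valley $w=\pi$ has height $-1+y_1/30$. Thus the ridge leads to the optimum, and the valley contains no stationary point.

Let $C_0$ bound $2|\rho|$, $\|\nabla\rho\|$ and $\|\nabla^2\rho\|$. For a length $\ell\le1$, set
$$\Delta:=4\cdot10^5\varepsilon,\qquad\omega:=(C_0\Delta)^{-1/2},\qquad J(x):=\Delta\,\rho(y/\ell,\omega w).\tag{2}$$
Take $\Theta:=\{\|y\|\le\ell\}$ and $\theta_0:=(\ell/4,0,\dots,0)$.

**Lemma 3.1** (Gradient Domination). *There is an absolute constant $\alpha$ such that, whenever $\omega\ell\ge1$, instance (2) belongs to $\mathcal C(\alpha)$. Moreover, $\mathrm{gap}(x)\ge2\varepsilon$ if $\|y\|\ge\ell/80$.*

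Gaussian smoothing damps each of the two terms of $J$ by a factor $e^{-\omega^2\sigma^2/2}$ or smaller, and $\omega$ is of order $\varepsilon^{-1/2}$. In particular, the derivative that should drive $\sigma$ down is exponentially small.

## 4. `SL-PG`: Lower Bound for Arbitrary Step Sizes

A small gradient does not by itself give a lower bound. The learner could enlarge its steps, and estimation noise could carry $\sigma$ down to the useful scale. In this section, we rule out both remedies.

**Theorem 4.1** (Arbitrary Step Sizes). *Let $d\ge4$ and let the noise be Gaussian. There are an absolute constant $\alpha$ and a constant $c=c(d,L_f)>0$ with the following property. For every $\sigma_0\in(0,1]$ and $\varepsilon\le c\sigma_0^2$, there is a coin MDP in $\mathcal C(\alpha)$ on which `SL-PG`, run with the PGPE or GPOMDP estimator, satisfies*
$$\mathbb P\Big(\mathrm{gap}(\theta_k)\ge2\varepsilon\ \text{ for all }k\text{ with }\sum_{j<k}N_j\le e^{c\sigma_0/\sqrt\varepsilon}\Big)\ge\frac34 .$$
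*This holds for every mapping satisfying Assumption 2.2 and every rule that selects $\delta_k$ and $N_k$ from the past.*

In particular, the expected gap exceeds $\varepsilon$. Together with Proposition 2.4(i), this is an exponential separation between scheduled and learned stochasticity, from the same initial policy and noise level.

The proof shows that the three slow coordinates follow a centered Gaussian random walk, up to an exponentially small error in total variation. The step sizes only set the speed of this walk. The variable $\xi$ is nearly a martingale running on the same clock. Before it has had time to halve $\sigma$, the walk has left the support of $J$, and in three dimensions it is unlikely to return.

**Remark 4.2** (Scope). Here $\ell$ is a small multiple of $\sigma_0$, independent of $\varepsilon$. Large steps fail by leaving $\Theta$, so the theorem uses the fact that `SL-PG` has no projection step. In the next two sections the iterates stay inside $\Theta$, and projecting onto $\Theta$ would not help.

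## 5. `SL-PG`: Lower Bound for Arbitrary White Noise

In this section, we show that changing the noise does not remove the obstruction, under a mild condition on the step sizes. Instance (2) alone is not enough, because a rough density damps high frequencies only polynomially. However, such a noise must have a different defect.

For a unit vector $u$, let $\varphi_u(r):=\mathbb E\,e^{iru^\top z}$.

**Lemma 5.1** (Trap or Plateau). *Every white noise has at least one of the following properties.*

*(a) There is $g(x)=x_1+h(x)$, with $h\in C_c^\infty(\mathbb R^d)$, such that $U_g$ has zero gradient and negative definite Hessian at $(\theta,\sigma)=(0,1)$.*

*(b) $|\varphi_u(r)|+|\varphi_u'(r)|\le Ce^{-c\sqrt r}$ for all unit vectors $u$ and all $r\ge0$.*

In case (b), instance (2) is hard. In case (a), the joint objective has a local maximum at positive stochasticity, but $g$ may have stationary points that violate gradient domination. The next lemma removes them while barely changing $U_g$.

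**Lemma 5.2** (Removing Stationary Points). *Let $d\ge2$, let $g=x_1+h$ with $0\ne h\in C_c^\infty$, and let $A:=8\|h\|_\infty$. Choose $b\in C_c^\infty$ with $0\le b\le A$, $\|\nabla b\|\le1/4$, and $b=A$ near the support of $h$. Define*
$$g_\omega(x):=x_1+b(x)\cos\omega x_2+h(x)(1-\cos2\omega x_2).$$
*For all large $\omega$, with $C$ depending only on $h$ and $b$,*
$$|g_\omega-x_1|\le10\|h\|_\infty,\qquad\tfrac12\le\|\nabla g_\omega\|\le C\omega,\qquad\|\nabla^2g_\omega\|\le C\omega^2.$$
*Moreover, as $\omega\to\infty$, $U_{g_\omega}\to U_g$ uniformly on compact subsets of $\{\sigma>0\}$.*

**Lower Bound.** From now on, the step sizes and batch sizes are deterministic. For a run of $K$ iterations, let
$$S:=\sum_{k<K}\delta_k,\qquad Q:=\sum_{k<K}\frac{\delta_k^2}{N_k}.$$
We say that the run *stalls* if, for all $k\le K$,
$$\theta_k\in\Theta,\qquad|\sigma_k-\sigma_0|\le\sigma_0/2,\qquad\mathrm{gap}(\theta_k)\ge2\varepsilon.$$

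**Theorem 5.3** (Arbitrary White Noise). *Let $d\ge2$ and let $\Phi$ be a white noise. There are $\alpha,c>0$, depending only on $\Phi,L_f,V$, with the following property. For every $\sigma_0\in(0,1]$ and $\varepsilon\le c\sigma_0^2$, there is a direct MDP in $\mathcal C(\alpha)$ on which `SL-PG`, under Assumptions 2.2 and 2.3, stalls with probability at least $3/4$ whenever*
$$\sup_k\delta_k\le\frac{c\sigma_0}{\varepsilon},\qquad Q\le\frac{c\sigma_0^4}{\varepsilon^2},\qquad S\le\exp\!\big(c(\sigma_0^2/\varepsilon)^{1/4}\big).$$
*For Gaussian noise, the exponent $1/4$ can be replaced by $1$.*

For fixed $\sigma_0$ and small $\varepsilon$, the first two conditions hold for every fixed square-summable step sequence. They also hold for the tuning of Montenegro et al. (2025, Theorem 7.3). There, with $\sigma_{\min}=\inf f$, the steps are bounded, $S=\widetilde O(\varepsilon^{-1})$ and $Q=\widetilde O(\varepsilon\sigma_{\min}^2)$. With exact gradients one may take $N_k=\infty$, and the condition on $Q$ disappears.

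In case (a) of Lemma 5.1, the proof does not use the bound on $S$, so the run can stall forever. This case includes every noise that has no $C^\infty$ density, since (b) implies that one exists.

**Remark 5.4** (Joint Gradient Domination). There is no conflict with the guarantee of Montenegro et al. (2025) for `SL-PG`. Consider instance (2) with Gaussian noise, $\ell=1$, a fixed $\sigma_0$, and a mapping that reaches $\sigma=\varepsilon$. At $v_0$ the joint suboptimality is close to $\Delta$, while the joint gradient is $e^{-\Omega(1/\varepsilon)}$. Their Assumption 7.3 with $\beta_v\le\varepsilon$ therefore requires $\alpha_v\ge e^{\Omega(1/\varepsilon)}$, although the deterministic domination constant is absolute.

## 6. The Effect of the Initial Stochasticity

The results above need $\sigma_0\gg\sqrt\varepsilon$, whereas Proposition 2.4(ii) uses $\sigma_0$ of order $\varepsilon$. In this section, we close this gap for Gaussian noise by flattening the objective only near the initial point.

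**Theorem 6.1** (Initialization Threshold). *Let $d\ge2$ and let the noise be Gaussian. There are $\alpha,c>0$, depending only on $d,L_f,V$, with the following property. For every $\sigma_0\in(0,1]$ and $\varepsilon\le c\sigma_0$, there is a direct MDP in $\mathcal C(\alpha)$ on which `SL-PG`, under Assumptions 2.2 and 2.3, stalls with probability at least $3/4$ whenever*
$$Q\le\frac{c\sigma_0^4}{\varepsilon^2},\qquad S\le\exp\!\big(c(\sigma_0/\varepsilon)^{2/3}\big).$$

Consider tunings with $Q\le c\varepsilon^2$ and $S$ polynomial in $1/\varepsilon$. They include that of Proposition 2.4 and the published one with $\sigma_{\min}=\varepsilon$. By Theorem 6.1, such a tuning can succeed on the whole class only if
$$\sigma_0=O\big(\varepsilon\log^{3/2}(1/\varepsilon)\big).$$
By Proposition 2.4(ii), one of them succeeds with $\sigma_0$ of order $\varepsilon$. In this regime, `SL-PG` must be given essentially the stochasticity that the static analysis prescribes.

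## 7. Related Work

**Dynamic Stochasticity.** The setting and the $\varepsilon^{-5}$ rate come from Montenegro et al. (2024; 2025), and Proposition 2.4 is a stopped version of that type of analysis. Papini et al. (2020) argue that greedy updates of the policy variance are problematic and study monotonic improvement. In nonconvex optimization, Iwakiri et al. (2022) update a Gaussian smoothing parameter by its derivative and obtain polynomial rates for stationarity. Their rule also enforces a geometric decrease. Our bounds show what can happen without a safeguard of this kind.

**Lower Bounds.** Under gradient domination, Masiha et al. (2026) prove an $\Omega(\varepsilon^{-3})$ bound for stochastic gradient oracles, and Cesani et al. (2026) prove an $\Omega(\varepsilon^{-2})$ bound for policy optimization. Paczolay et al. (2026) give polynomial bounds for stationarity. These results apply to broad classes of algorithms. Ours concern one algorithm and are exponential in a power of $1/\varepsilon$. The exponential obstructions for tabular PG (Agarwal et al., 2021; Li et al., 2021) grow with the horizon or the state space. Here the horizon, the dimension and the domination constant are fixed. We know of no earlier superpolynomial bound for learned stochasticity under these conditions.

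**Techniques.** Shalev-Shwartz et al. (2017) and Shamir (2018) use the fact that smooth input distributions hide oscillating targets from gradient methods. Our plateau has the same origin. What we add is compatibility with gradient domination, arbitrary step sizes, and arbitrary noise. The proof of Lemma 5.1 derives a second-order equation from the absence of local extrema, an idea from scale-space theory (Koenderink, 1984; Babaud et al., 1986). The equation is of the type that describes stationary laws of Pearson diffusions (Forman & Sørensen, 2008). Lemma 5.2 is an elementary corrugation in the spirit of convex integration (Gromov, 1986).

## 8. Conclusion

Gradient domination of the deterministic objective gives a polynomial guarantee for scheduled stochasticity, but not for learned stochasticity started at a fixed level. For unprojected Gaussian `SL-PG` in dimension at least four, no scalar step-size rule repairs this. Under the step-size conditions of Section 5, no change of noise law does. Our results are worst-case. They do not cover coordinatewise optimizers such as Adam, explicit penalties on $\sigma$, or mappings whose Lipschitz constant grows with $1/\varepsilon$. It also remains open whether projected `SL-PG` with very noisy steps can reach small stochasticity in polynomial time.

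## A. Proofs of Sections 2 and 3

### A.1. Proof of Proposition 2.4

Let $\zeta:=d\bar\sigma^4/(4V)\le1$ and $K:=\lceil64\alpha^2/(\zeta\varepsilon)\rceil\le128\alpha^2/(\zeta\varepsilon)$. For `PES`, use $\lceil\sigma_0/\bar\sigma\rceil$ phases, with $K$ iterations in the last phase and one in each of the others. For `SL-PG`, use $K$ iterations. In both cases the last $K$ iterations have $\sigma_k\in[\bar\sigma/2,\bar\sigma]$, and the number of trajectories is as claimed.

**One Step.** Write $\mathcal E_k:=\mathrm{gap}(\theta_k)$. By (1), $\|\nabla_\theta U-\nabla J\|^2\le d\sigma^2$. Smoothness and the identity $2\langle x,x'\rangle=\|x\|^2+\|x'\|^2-\|x-x'\|^2$ give
$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-\frac\zeta2\|\nabla J(\theta_k)\|^2+\frac{\zeta d\sigma_k^2}2+\frac{\zeta^2V}{2\sigma_k^2}\le\mathcal E_k-\frac\zeta2\|\nabla J(\theta_k)\|^2+b_k,$$
where $b_k:=\zeta d\max\{\sigma_k,\bar\sigma\}^2$. The $b_k$ sum to at most $2\zeta d\le\varepsilon/16$ over the early phases, and to at most $\varepsilon/16$ over the last $K$ iterations.

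**Exits.** Let $\kappa$ be the first $k$ with $\mathcal E_k>16\mathcal E_0$. The stopped gap has mean at most $\mathcal E_0+\varepsilon/8\le9\mathcal E_0/8$. Hence $\kappa$ occurs during the run with probability less than $1/8$.

**Progress.** Before time $\kappa$ the iterates lie in $\Theta$. Let $a_k:=\mathbb E[\mathcal E_k\mathbf 1\{k<\kappa\}]$. In the last $K$ iterations, Jensen's inequality gives
$$a_{k+1}\le a_k-\frac{\zeta a_k^2}{2\alpha^2}+\frac{\zeta\varepsilon^2}{2048\alpha^2}.$$
While $a_k>\varepsilon/16$, this implies $a_{k+1}\le a_k-\zeta a_k^2/(4\alpha^2)$, so $1/a_k$ grows by at least $\zeta/(4\alpha^2)$ per step. Thus $a_k\le\varepsilon/16$ within these $K$ iterations, and the final value is at most $\varepsilon/8$. Markov's inequality and the exit bound complete the proof. ∎

### A.2. Proof of Lemma 3.1

Since $\omega\ge1/\ell\ge1$ and $C_0\Delta\omega^2=1$, the bounds (1) hold.

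For $\|y\|\le2$ we have $0.9\le p\le1.1$ and $|q|\le0.1$. The derivative of $p\cos w+q\cos2w$ in $w$ is $-\sin w\,(p+4q\cos w)$. It vanishes only at $w\in\pi\mathbb Z$, and the maximum over $w$ is $p+q=1-\|y\|^2/30>0$. Hence $\max\rho=1$ and
$$\mathrm{gap}(x)\ge\frac{\Delta}{30}\min\{\|y/\ell\|^2,4\}.$$
This is at least $2\varepsilon$ when $\|y\|\ge\ell/80$. Since $16\,\mathrm{gap}(\theta_0)=\Delta/30$, it also proves Definition 2.1(ii).

Now consider the compact set $\{\|y\|\le1\}\times(\mathbb R/2\pi\mathbb Z)$. At $w=\pi$ we have $\partial_{y_1}\rho=1/30$, and at $w=0$ we have $\nabla_y\rho=-y/15$. So the only stationary point is $(0,0)$, where the Hessian is $\mathrm{diag}(-I_m/15,-1)$. The ratio $(1-\rho)/\|\nabla\rho\|$ tends to zero at that point and is continuous elsewhere. It is therefore bounded by an absolute constant $\alpha\ge1$. As $\|\nabla J\|\ge\Delta\|\nabla\rho\|$ at corresponding points, Definition 2.1(i) follows. ∎

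## B. Proofs of Section 4

We will use the following consequence of Assumption 2.2:
$$|\xi-\xi_0|\le\frac{\sigma_0}{2L_f}\quad\Longrightarrow\quad|f(\xi)-\sigma_0|\le\frac{\sigma_0}2\ \text{ and }\ |f'(\xi)|\le L_f.\tag{3}$$

**Lemma B.1** (Small Displacement). *Let $(X_k)$ be an adapted process in a Euclidean space, $\kappa$ a stopping time, and $a>0$. Let $\kappa'$ be the minimum of $\kappa$ and the first $k$ with $\|X_k-X_0\|>a$. Suppose that, almost surely,*
$$\sum_{k<\kappa'}\|\mathbb E_k[X_{k+1}-X_k]\|\le\frac a2,\qquad\sum_{k<\kappa'}\mathrm{Var}_k(X_{k+1})\le\nu.$$
*Then $\|X_k-X_0\|\le a$ for all $k\le\kappa$, with probability at least $1-4\nu/a^2$.*

*Proof.* If the process exits by time $\kappa$, the martingale part of $X_{k\wedge\kappa'}-X_0$ exceeds $a/2$ in norm. Its second moment is at most $\nu$, so Doob's maximal inequality applies. ∎

### B.1. Proof of Theorem 4.1

**Setup.** Use the coin MDP of instance (2) with $m=3$ and
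$$\tau:=\frac{\sigma_0^2}{1280\,dL_f^4},\qquad\ell:=\frac{\sqrt\tau}{60},\qquad\eta:=3e^{-\omega\ell/2},\qquad n:=e^{\omega\ell/4}.$$
The product $\omega\ell$ is a constant multiple of $\sigma_0/\sqrt\varepsilon$. By taking $c$ small, we may assume that $\omega\ell\ge1$ and that $n\eta$ is below any prescribed constant. Note that $\ell\le\sigma_0/2$ and $\Delta\chi(|p|+|q|)\le1$.

Let $R\in\{\pm1\}$ be the return of a trajectory and $z$ its initial noise, with slow part $z_y$ and fast part $z_w$. Then $\mathbb E[R\mid z]=J(\theta+\sigma z)$, and the one-trajectory estimators are
$$\widehat\nabla_\theta=\frac{Rz}{\sigma},\qquad\widehat\nabla_\xi=\frac{f'(\xi)RH}{\sigma}.$$
For PGPE, $H=\|z\|^2-d$. For GPOMDP, $H$ has the additional term $\|z'\|^2-d$, where the second-step noise $z'$ is independent of $(R,z)$. In both cases $\mathbb EH^2\le4d$. Define
$$s_k:=\frac{\delta_k^2}{N_k\sigma_k^2},\qquad t_k:=\sum_{j<k}s_j,\qquad n_k:=\sum_{j<k}N_j.$$
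Both $t_{k+1}$ and $n_{k+1}$ are known before batch $k$ is drawn. Let $y_k$ be the slow part of $\theta_k$.

**Step 1: The Stochasticity Stays Large Until the Clock Reaches $\tau$.** We have $|\mathbb Ee^{irz_w}|=e^{-r^2/2}$ and $|\mathbb E(z_w^2-1)e^{irz_w}|=r^2e^{-r^2/2}$. Integrating over $z_w$ first, we obtain, for $\sigma\ge\sigma_0/2$,
$$|\mathbb E[RH]|\le\sup_{r\ge\omega\ell}(r^2+2d)e^{-r^2/2}\le C\eta.$$
Apply Lemma B.1 to $\xi_k$, with $a=\sigma_0/(2L_f)$ and with $\kappa$ the first $k$ such that $t_{k+1}>\tau$ or $n_{k+1}>n$. By (3) and Cauchy–Schwarz, the total drift is at most
$$CL_f\eta\sum_{k<\kappa'}\sqrt{s_kN_k}\le CL_f\eta\sqrt{\tau n}\le a/2.$$
The total variance is at most $4dL_f^2\tau$. Hence, except with probability $64dL_f^4\tau/\sigma_0^2=1/20$,
$$\sigma_k\ge\sigma_0/2\quad\text{whenever }t_k\le\tau\text{ and }n_k\le n.\tag{4}$$

**Step 2: Blind States.** Call $(\theta,\sigma)$ *blind* if $\sigma\ge\sigma_0/2$ or $\|y\|\ge3\ell$. Integration over $z_w$ gives
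$$\big|\mathbb E[R\mid z_y]\big|\le e^{-\omega^2\sigma^2/2}\,\mathbf 1\{\|y+\sigma z_y\|\le2\ell\}.$$
If $\sigma\ge\sigma_0/2$, the right side is at most $e^{-\omega^2\ell^2/2}\le\eta$. If $\|y\|\ge3\ell$, we use $\mathbb Ee^{\|z_y\|^2/4}=2^{3/2}$ to bound its expectation by
$$e^{-\omega^2\sigma^2/2}\,\mathbb P(\|z_y\|\ge\ell/\sigma)\le3\exp\Big(-\frac{\omega^2\sigma^2}2-\frac{\ell^2}{4\sigma^2}\Big)\le\eta.$$

At any state, define the *ideal* law of a trajectory as follows. Draw a fair sign $R$ and an independent $z_y\sim\mathcal N(0,I_3)$. Then draw the other variables from their true conditional law given $(R,z_y)$. This is well defined, since under the true law each sign has conditional probability at least $1/4$. The total variation distance between the ideal and true laws is $\frac12\mathbb E|\mathbb E[R\mid z_y]|$, which is at most $\eta$ at a blind state.

**Step 3: The Ideal Run Escapes.** Run the same algorithm on ideal trajectories. Now $Rz_y\sim\mathcal N(0,I_3)$, so $y_{k+1}-y_k$ has conditional law $\mathcal N(0,s_kI_3)$. For $Z\sim\mathcal N(0,I_3)$, Newton's shell theorem gives
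$$\Pi(y,s):=\mathbb E\frac1{\|y+\sqrt sZ\|}=\mathbb E\frac1{\max\{\|y\|,\sqrt s\|Z\|\}}.$$
So $\Pi$ is nonincreasing in $s$, and $\Pi(y,s)\le\sqrt{2/(\pi s)}$.

It follows that $1/\|y_k\|$ is a nonnegative supermartingale. Since $\|y_0\|=\ell/4$, the maximal inequality shows that, except with probability $1/20$,
$$\|y_k\|>\ell/80\quad\text{for all }k.\tag{5}$$
The process $M_k:=\Pi(y_k,(\tau-t_k)^+)$ is also a nonnegative supermartingale, because
$$\mathbb E_kM_{k+1}=\Pi\big(y_k,s_k+(\tau-t_k-s_k)^+\big)\le M_k.$$
We have $M_0\le\tau^{-1/2}$, and $M_k=1/\|y_k\|$ once $t_k\ge\tau$. Hence, except with probability $3\ell/\sqrt\tau=1/20$,
$$\|y_k\|>3\ell\quad\text{whenever }t_k\ge\tau.\tag{6}$$

**Step 4: Coupling.** Give the true and ideal runs the same internal randomness. Couple their trajectories maximally, one at a time, until they first differ. By Step 2, the probability that this first difference occurs at a blind state, within the first $n$ trajectories, is at most $n\eta\le1/20$.

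With probability at least $4/5$, this does not happen, (4) holds for the true run, and (5) and (6) hold for the ideal run. On this event, suppose that the runs agree up to iterate $k$ and that $n_{k+1}\le n$. The common state is blind, by (4) if $t_k\le\tau$ and by (6) otherwise. So the next batches agree.

By induction, the runs agree whenever $n_k\le n$. Then (5) and Lemma 3.1 give $\mathrm{gap}(\theta_k)\ge2\varepsilon$ for all such $k$. ∎

## C. Proofs of Section 5

### C.1. Proof of Lemma 5.1

**Separation.** Let $\mathcal G$ be the space of smooth $g$ such that $\|\nabla^jg(x)\|=O((1+\|x\|)^{2-j})$ for $j=0,1,2$. For $g\in\mathcal G$, define
$$j(g):=\big(\nabla U_g(0,1),\nabla^2U_g(0,1)\big).$$
The space $\mathcal J:=j(C_c^\infty)$ is finite dimensional, hence closed. Multiplying $g\in\mathcal G$ by expanding smooth cutoffs and using dominated convergence with $\mathbb E\|z\|^2<\infty$ shows that $j(\mathcal G)=\mathcal J$.

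Let $\mathcal H:=\{H:(0,H)\in\mathcal J\}$. Suppose first that $\mathcal H$ contains a negative definite matrix $H$. Choose $h\in C_c^\infty$ with $j(h)=(0,H)-j(x_1)$. Then (a) holds.

Otherwise, the subspace $\mathcal H$ misses the open convex cone of negative definite matrices. By separation, there is a nonzero matrix
$$M=\begin{pmatrix}A&b\\b^\top&a\end{pmatrix}\succeq0$$
orthogonal to $\mathcal H$. On $\mathcal J$, the functional $\mathrm{tr}(M\nabla^2U_g)$ vanishes whenever the gradient does, so it is a linear function of the gradient. Thus there are $\lambda\in\mathbb R^d$ and $\kappa\in\mathbb R$ such that, for all $g\in\mathcal G$,
$$\mathrm{tr}(M\nabla^2U_g)=\lambda^\top\nabla_\theta U_g+\kappa\,\partial_\sigma U_g\qquad\text{at }(0,1).\tag{7}$$

**A Differential Equation.** Let $\Sigma$ be the covariance of $z$. It is positive definite because $\Phi$ has a density. Linear $g$ in (7) give $\lambda=0$, and $g=(u^\top x)^2$ gives $A=(\kappa-a)\Sigma$. Since $M\succeq0$ is nonzero, $\kappa>0$. Rescale $M$ so that $\kappa=1$. Then $0\le a\le1$.

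Fix a unit vector $u$, and write $\varphi=\varphi_u$, $s=u^\top Au$ and $k=b^\top u$, so that $k^2\le as$. Replacing $u$ by $-u$ only conjugates $\varphi$, so we may assume $k\ge0$. Applying (7) to the real and imaginary parts of $e^{iru^\top x}$ yields
$$a\varphi''+(2ik-1/r)\varphi'-s\varphi=0,\qquad r>0.$$
We also know that $|\varphi|\le1$, $|\varphi'|\le\sqrt d$ and $|\varphi''|\le d$.

If $a=1$, then $s=k=0$ and $\varphi'$ is a multiple of $r$. Boundedness forces $\varphi\equiv1$, which is impossible. So $a<1$, and $s\ge s_0:=(1-a)\lambda_{\min}(\Sigma)>0$. If $a=0$, then $k=0$ and $\varphi=e^{-sr^2/2}$, so (b) holds.

**Decay for $0<a<1$.** The function $\psi:=e^{ikr/a}\varphi$ and its first two derivatives are bounded, uniformly in $u$. It solves
$$\psi''-\frac{\psi'}{ar}=\frac1{a^2}\Big(as-k^2-\frac{ik}r\Big)\psi.$$
Set
$$G(r):=r^{-1/a}\,\mathrm{Re}\big[(1+i)\bar\psi\psi'\big],\qquad\mu(r):=\frac{as-k^2+k/r}{a^2}\ge0.$$
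Differentiating gives
$$G'=r^{-1/a}\big(|\psi'|^2+\mu|\psi|^2\big)\ge\sqrt{2\mu}\,|G|.\tag{8}$$
Since $G$ is nondecreasing and tends to zero at infinity, $G\le0$. Hence $|G|'\le-\sqrt{2\mu}\,|G|$.

Either $as-k^2\ge as_0/2$ or $k^2\ge as_0/2$. In both cases $\mu(r)\ge c/r$ for $r\ge1$, uniformly in $u$. Therefore $|G(r)|\le Ce^{-c\sqrt r}$ for $r\ge1$. Integrating the identity in (8),
$$\int_r^{r+1}\big(|\psi|^2+|\psi'|^2\big)\le C(r+1)^{1+1/a}e^{-c\sqrt r}.$$
A bounded Lipschitz function $\phi$ satisfies $|\phi(r)|^3\le C\int_r^{r+1}|\phi|^2$. Applying this to $\psi$ and $\psi'$ proves (b), after adjusting $c$ and $C$. ∎

### C.2. Proof of Lemma 5.2

The upper bounds are immediate. For the lower bound, compute
$$\partial_1g_\omega=1+\partial_1b\,\cos\omega x_2+2\,\partial_1h\,\sin^2\omega x_2.$$
Suppose this is less than $1/2$. Then $x$ lies in the support of $h$, and $\sin^2\omega x_2>1/(8\|\nabla h\|_\infty)$. At such a point,
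$$\partial_2g_\omega=-\omega\sin\omega x_2\,(A-4h\cos\omega x_2)+2\,\partial_2h\,\sin^2\omega x_2.$$
Since $A-4h\cos\omega x_2\ge A/2$, we get $|\partial_2g_\omega|\ge1/2$ for all large $\omega$, uniformly in $x$.

Let $\phi_{\theta,\sigma}$ be the density of $\theta+\sigma z$. Then
$$U_{g_\omega}-U_g=\int(b\cos\omega x_2-h\cos2\omega x_2)\,\phi_{\theta,\sigma}\,dx.$$
This tends to zero by the Riemann–Lebesgue lemma. The convergence is uniform on compact sets because $(\theta,\sigma)\mapsto\phi_{\theta,\sigma}$ is continuous into $L^1$. ∎

### C.3. Auxiliary Lemmas

**Lemma C.1** (Plateaus Stall). *Consider a direct MDP with $R_{\max}\le C\varepsilon$. Suppose that the ball $\|\theta-\theta_0\|\le\sigma_0/8$ lies in $\Theta$, and that on this ball $\mathrm{gap}\ge2\varepsilon$ and $\|\nabla U\|\le\Gamma$ for $|\sigma-\sigma_0|\le\sigma_0/2$. If $S\Gamma\le\sigma_0/(16L_f^2)$ and $Q\le c\sigma_0^4/\varepsilon^2$, then the run stalls with probability at least $3/4$.*

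*Proof.* Apply Lemma B.1 to $v_k$ with $\kappa=K$ and $a=\sigma_0/(8L_f)$. By (3), the total drift is at most $L_f\Gamma S\le a/2$, and the total variance is at most $4VR_{\max}^2Q/\sigma_0^2$. The exit probability is therefore at most $C\varepsilon^2Q/\sigma_0^4\le1/4$. ∎

Fix a smooth nondecreasing $F:\mathbb R\to\mathbb R$ that equals the identity on $[-50,1]$, is concave on $[-50,\infty)$, and is constant on $(-\infty,-51]$ and on $[2,\infty)$. Then $1\le F(2)\le2$.

**Lemma C.2** (Capping). *Let $G$ be smooth, with $\|\nabla G\|\ge1/2$ and $|G-x_1|\le B/2-1$ for some $B\ge2$. Define*
$$J:=4\varepsilon F(G/B),\qquad\Theta:=\{x_1\ge-49B\},\qquad\theta_0:=0.$$
*Then conditions (i) and (ii) of Definition 2.1 hold with $\alpha=104B$. On the unit ball, $J=4\varepsilon G/B$ and $\mathrm{gap}\ge2\varepsilon$. Moreover,*
$$|J|\le C\varepsilon,\qquad\|\nabla J\|\le C\varepsilon\|\nabla G\|,\qquad\|\nabla^2J\|\le C\varepsilon\big(\|\nabla G\|^2+\|\nabla^2G\|\big).$$

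*Proof.* The maximum $4\varepsilon F(2)$ is attained for large $x_1$. On $\Theta$ we have $G/B\ge-50$, so concavity gives
$$\mathrm{gap}\le4\varepsilon\cdot52\,F'(G/B)\le104B\|\nabla J\|.$$
On the unit ball $|G/B|\le1/2$, so $2\varepsilon\le\mathrm{gap}\le10\varepsilon$. If $\mathrm{gap}(x)\le160\varepsilon$, then $G(x)/B\ge-39$, and hence $x\in\Theta$. The derivative bounds follow from the chain rule. ∎

### C.4. Proof of Theorem 5.3

**Case (b) of Lemma 5.1.** Use instance (2) with $m=1$ and $\ell=1$. By Lemma 3.1, the ball of radius $1/8$ around $\theta_0$ lies in $\Theta$ and has gap at least $2\varepsilon$.

Fourier inversion of $\chi p$ and $\chi q$ gives $J(x)=\int e^{i\lambda^\top x}\nu(d\lambda)$. The complex measure $\nu$ is supported on $\{\|\lambda\|\ge\omega\}$ and satisfies $\int\|\lambda\|\,d|\nu|\le C\varepsilon\omega\le C\sigma_0$. Therefore
$$U(\theta,\sigma)=\int e^{i\lambda^\top\theta}\,\varphi_{\lambda/\|\lambda\|}(\sigma\|\lambda\|)\,\nu(d\lambda),$$
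and for $\sigma\ge\sigma_0/2$,
$$\|\nabla U\|\le C\sigma_0\,e^{-c\sqrt{\omega\sigma_0}}.$$
For Gaussian noise, the exponential factor improves to $e^{-c\omega^2\sigma_0^2}$. Since $\omega^2\sigma_0^2$ is a constant multiple of $\sigma_0^2/\varepsilon$, which we may assume large, Lemma C.1 proves both claims.

**Case (a): Construction.** There are an open ball $O\subset\mathbb R^{d+1}$, centered at $(0,1)$ and of radius at most $1/2$, and a number $\gamma>0$ such that
$$U_g(0,1)\ge\max_{\partial O}U_g+3\gamma.$$
By Lemma 5.2, we can fix $\tilde g=g_\omega$ with $\|\nabla\tilde g\|\ge1/2$ for which the same inequality holds with margin $2\gamma$.

For $\Lambda\ge1$ we have $|\Lambda F(r/\Lambda)-r|\le C|r|\mathbf 1\{|r|>\Lambda\}$. Since $\tilde g$ grows linearly, dominated convergence provides a constant $B$ such that, for all $\Lambda\ge B$, the inequality holds for the function $\Lambda F(\tilde g/\Lambda)$ with margin $\gamma$. Enlarge $B$ so that $|\tilde g-x_1|\le B/2-1$. All these choices depend only on $\Phi$.

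Apply Lemma C.2 with $G(x):=\sigma_0\tilde g(x/\sigma_0)$. We obtain $\|\nabla J\|\le C\varepsilon$ and $\|\nabla^2J\|\le C\varepsilon/\sigma_0$, so (1) holds for $\varepsilon\le c\sigma_0$. Taking $\Lambda=B/\sigma_0$ shows that
$$U(0,\sigma_0)\ge U_\partial+D,\qquad U_\partial:=\max_{\partial(\sigma_0O)}U,\qquad D:=\frac{4\gamma\varepsilon\sigma_0}{B}.$$

**Case (a): Confinement.** Let $W:=\{(\theta,\xi):(\theta,f(\xi))\in\sigma_0O\}$. This set is open, $\widetilde J\le U_\partial$ on $\partial W$, and a run that stays in $W$ stalls. On a neighborhood of $\overline W$, the gradient of $\widetilde J$ is bounded by $C\varepsilon$ and is locally Lipschitz with constant $C\varepsilon/\sigma_0$.

Fix a smooth nonincreasing $\vartheta$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Let $\Psi:=\vartheta((\widetilde J-U_\partial)/D)$ on $W$, and $\Psi:=1$ elsewhere. Then $\Psi(v_0)=0$, and $\Psi=1$ near every point of $\partial W$. Hence $\nabla\Psi$ is globally Lipschitz with constant
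$$C\Big(\frac{\varepsilon^2}{D^2}+\frac{\varepsilon}{\sigma_0D}\Big)\le\frac C{\sigma_0^2}.$$

Let $v\in W$ and $v^+:=v+\delta\nabla\widetilde J(v)$ with $\delta\le c\sigma_0/\varepsilon$. We claim that $\Psi(v^+)\le\Psi(v)$. This is clear if $\Psi(v)=1$. Otherwise $\widetilde J(v)>U_\partial$. As long as the segment from $v$ to $v^+$ stays in $\overline W$, smoothness gives $\widetilde J\ge\widetilde J(v)$ along it. So the segment never meets $\partial W$, and the claim follows.

Expanding $\Psi$ around $v_k^+$ and using unbiasedness, we get, for $v_k\in W$,
$$\mathbb E_k\Psi(v_{k+1})\le\Psi(v_k)+\frac{C}{\sigma_0^2}\cdot\frac{\delta_k^2\varepsilon^2}{N_k\sigma_0^2}.$$
Stop the run at its first exit from $W$, where $\Psi=1$, and sum over $k$. The exit probability is at most $C\varepsilon^2Q/\sigma_0^4\le1/4$. ∎

## D. Proofs of Section 6

### D.1. Proof of Theorem 6.1

If $\sigma_0\ge\varepsilon^{1/4}$, then $\sigma_0^2/\varepsilon\ge(\sigma_0/\varepsilon)^{2/3}$. The claim then follows from the Gaussian part of case (b) in Appendix C.4, which uses no bound on individual step sizes. So assume $\sigma_0<\varepsilon^{1/4}$.

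**Construction.** Fix $h\in C_c^\infty$ equal to $-x_1$ on the unit ball, and let $A$ and $g_\omega$ be as in Lemma 5.2. For a small constant $c_1\le1$, set
$$n:=c_1(\sigma_0/\varepsilon)^{1/3},\qquad\ell:=n\sigma_0\le1,\qquad G(x):=\ell\,g_{n^2}(x/\ell).$$
Once $c_1$ is fixed, the condition $\varepsilon\le c\sigma_0$ makes $n$ as large as needed. Apply Lemma C.2 with $B:=20\|h\|_\infty+2$. Since $\|\nabla G\|\le Cn^2$ and $\|\nabla^2G\|\le Cn^4/\ell$,
$$\|\nabla J\|\le C\varepsilon n^2\le Cc_1^3,\qquad\|\nabla^2J\|\le C\varepsilon n^4/\ell=Cc_1^3.$$
Thus (1) holds for small $c_1$, and the instance belongs to $\mathcal C(104B)$.

**Flatness.** On the ball $\|x\|\le\ell$, the objective $J$ coincides with
$$J_0(x):=\frac{4\varepsilon}B\Big(A\ell\cos\frac{nx_2}{\sigma_0}+x_1\cos\frac{2nx_2}{\sigma_0}\Big).$$
The Gaussian smoothing of $J_0$ is
$$U_{J_0}(\theta,\sigma)=\frac{4\varepsilon}B\Big(A\ell\,e^{-n^2\sigma^2/(2\sigma_0^2)}\cos\frac{n\theta_2}{\sigma_0}+\theta_1e^{-2n^2\sigma^2/\sigma_0^2}\cos\frac{2n\theta_2}{\sigma_0}\Big).$$
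Let $\|\theta\|\le\sigma_0$ and $|\sigma-\sigma_0|\le\sigma_0/2$. Differentiating gives $\|\nabla U_{J_0}\|\le C\varepsilon n^3e^{-n^2/8}$.

For $n\ge2$, the inequality $\|\theta+\sigma z\|\ge\ell$ forces $\|z\|\ge n/3$. Hence
$$\|\nabla(J-J_0)(\theta+\sigma z)\|\le C\varepsilon n^2(1+\|z\|)\,\mathbf 1\{\|z\|\ge n/3\}.$$
Multiplying by $1+\|z\|$ and taking expectations bounds $\|\nabla U_{J-J_0}\|$. By the Gaussian tail bound,
$$\|\nabla U\|\le C\varepsilon e^{-cn^2}\le C\sigma_0\exp\!\big(-c(\sigma_0/\varepsilon)^{2/3}\big).$$
Lemma C.1 completes the proof. ∎
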